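# ARC$_q$ in the absolute value norm: a counterexample and the worst case complexity

Claude

*Autonomous unpublished manuscript*

We study the variant of ARC$_q$ that measures its steps in the norm given by the spectral absolute value of the Hessian. Without a safeguard it can fail: on one coercive polynomial in two variables, for any parameter values, some runs have only non stationary cluster points. We then put a floor $\delta$ under the eigenvalues defining the norm, and a cap $A\delta^{3/2}$, $1\le A\le\infty$, on the parameter $\alpha$. For functions bounded below with a bounded Lipschitz Hessian, and any initial $\alpha$ between $\delta^{3/2}$ and the cap, we determine the worst case number of successful iterations needed to reach $\|\nabla f\|\le\epsilon$. For small $\epsilon$ and $\delta$, the bounds match up to constants, except in one range where they match up to a factor $\epsilon^{-o(1)}$. In this family, the optimal order $\epsilon^{-3/2}$ holds exactly when $A$ is bounded and $\delta$ is at least of order $\sqrt\epsilon$. Thus the norms need not be uniformly equivalent to the Euclidean one.

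Keywords: Unconstrained optimization — Adaptive cubic regularization — Absolute value norm — Worst case complexity

## Introduction

Let $f\in\mathcal C^2(\mathbb R^n\to\mathbb R)$ be bounded below and possibly nonconvex. We seek a point where $\|\nabla f(x)\|\le\epsilon$. Cubic regularization finds one in $\mathcal O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz continuous [7, 16]. Writing $g=\nabla f(x)$, a column vector, and $H=\nabla^2f(x)$, its step minimizes

$$q_x(d)+\frac1{3\alpha}\|d\|_M^3,\qquad q_x(d)=f(x)+g^td+\tfrac12d^tHd,\qquad \|d\|_M^2=d^tMd. \tag{1}$$

In Dussault's ARC$_q$ [8], the step is accepted or rejected by comparing $f$ with $q_x$. Following Gould and Nocedal [10], he also proposes $M=|H|$, or its analogue $L|D|L^t$ built from a factorization $LDL^t$. These two versions solve all of his test problems of dimension 100, but his theory covers $M=I$ only. We ask what guarantees the absolute value version has, and how much safeguarding they require.

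Two safeguards appear in the literature. One is a *floor* $\delta$: the matrix $M=\max(|H|,\delta)$ is obtained from $H$ by replacing each eigenvalue $h$ by $\max(|h|,\delta)$ [10, 17]. The other is a *cap* $\alpha\le\bar\alpha$, assumed in the later analysis of ARC$_q$ in [9]. Algorithm 1 includes both. For $\delta=0$ and $\bar\alpha=\infty$ it is the spectral absolute value version of [8, Algorithm 2].

```
Abs_ARCq(x, α, f)
  { Given: x, floor δ ≥ 0, 0 < α ≤ ᾱ ≤ ∞;      }
  {        0 < γ1 < 1 < γ3,  0 < η1 < η2 < 1.  }
  while ‖∇f(x)‖ > ε
    M ← max(|∇²f(x)|, δ)
    repeat
      d ← a global minimizer of (1)
      r ← (f(x) − f(x+d)) / (q(0) − q(d))
      if r < η1 then α ← γ1 α               {Unsuccessful}
    until r ≥ η1
    x ← x + d                               {Successful}
    if r > η2 then α ← min(γ3 α, ᾱ)         {Very successful}
```

Algorithm 1: ARC$_q$ in the absolute value norm.

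We first show that some safeguard is needed. With $\delta=0$ the method fails on a polynomial, although the Hessian is positive definite at every iterate.

For $\delta>0$, write $\bar\alpha=A\delta^{3/2}$ with $1\le A\le\infty$. We make the following assumption, whose conditions on $f$ hold after scaling for any function bounded below with a bounded Lipschitz Hessian.

**(H)** $\|\nabla^2f\|\le1$, $\nabla^2f$ is $1$-Lipschitz, $f(x_0)-\inf f\le1$, and the initial $\alpha$ lies in $[\delta^{3/2},\bar\alpha]$.

The worst case is taken over all data satisfying (H), including the dimension and the initial $\alpha$. We prove that, for small $\epsilon$ and $\delta$, the worst case number of successful iterations is of order $\mathcal N_1+\mathcal N_2$, where

$$\mathcal N_1=\min\{\epsilon^{-2},\,A\epsilon^{-3/2}\},\qquad \mathcal N_2=\min\{\delta^{-3/4}\epsilon^{-3/2},\ \delta^{-3/2}\epsilon^{-3/4},\ A^{1/2}\delta^{-1}\epsilon^{-1}\}. \tag{2}$$

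The upper and lower bounds differ by a constant factor, except in the range

$$\max\{\epsilon,\sqrt\epsilon/A\}<\delta<\sqrt\epsilon, \tag{3}$$

where they differ by $\exp(\mathcal O(\sqrt{\log(1/\epsilon)}))$. This range is empty for $A=1$. The two extreme caps give the following orders.

| Floor | $A=1$ | No cap |
|---|---|---|
| $\epsilon^{1/2}\le\delta$ | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ |
| $\epsilon^{5/6}\le\delta\le\epsilon^{1/2}$ | $\delta^{-1}\epsilon^{-1}$ | $\epsilon^{-2-o(1)}$ |
| $\epsilon\le\delta\le\epsilon^{5/6}$ | $\delta^{-1}\epsilon^{-1}$ | $\delta^{-3/2}\epsilon^{-3/4-o(1)}$ |
| $\epsilon^2\le\delta\le\epsilon$ | $\delta^{-1}\epsilon^{-1}$ | $\delta^{-3/4}\epsilon^{-3/2}$ |
| $\delta\le\epsilon^2$ | $\delta^{-3/4}\epsilon^{-3/2}$ | $\delta^{-3/4}\epsilon^{-3/2}$ |

The closest nonconvex analyses that we know either fix the norm [11] or assume that the varying norms are uniformly equivalent [2, 3]. For convex functions, the Hessian norm is analyzed in [12] under a self-concordance condition. Norm equivalence gives the bound $\mathcal O(\delta^{-3/4}\epsilon^{-3/2})$ for $A=1$. At $\delta=\sqrt\epsilon$ this is $\mathcal O(\epsilon^{-15/8})$, whereas the true order is $\epsilon^{-3/2}$.

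The improvement comes from a property of $|H|$. Up to second order terms, a step shrinks all gradient components of positive curvature by one common factor, and expands all those of negative curvature by another. The difference between the norms of these two parts therefore decreases.

Section 1 collects the basic estimates. Section 2 gives the counterexample for $\delta=0$. The upper bounds are proved in section 3 and the lower bounds in section 4.

## 1. Preliminary results

We number the successful iterations only. Thus $x_{k+1}=x_k+d_k$, and $\alpha_k$ is the value for which $d_k$ was accepted. We write $g_k$, $H_k$, $M_k$ accordingly, $\Delta q_k=q_{x_k}(0)-q_{x_k}(d_k)$, and $N$ for the first index with $\|g_N\|\le\epsilon$. The letters $c,C$ and the symbol $\mathcal O$ involve positive constants depending only on $\gamma_1,\gamma_3,\eta_1,\eta_2$.

By [6, Theorem 3.1], applied in the variables $M^{1/2}d$, a vector $d$ is a global minimizer of (1) if and only if

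$$(H+\lambda M)d=-g,\qquad H+\lambda M\succeq0,\qquad\lambda=\|d\|_M/\alpha. \tag{4}$$

For $\delta>0$ we use the quantities

$$\sigma=\frac{\delta^{3/2}}\alpha,\qquad\rho=\frac{\|d\|_M}{\sqrt\delta}\ge\|d\|,\qquad t=\frac1{1+\lambda},$$

so that $\lambda\delta=\sigma\rho$. When $H\succeq\delta I$, the step is $t$ times the Newton step. For a set $J$ of iterations, we call $T(J)=\sum_{k\in J}t_k$ its *time*.

**Lemma 1.1** *Assume (H) and $0<\delta\le1$. Then $\|g_k\|\le2$, $1/A\le\sigma_k\le C$, $\sigma_{k+1}\ge\sigma_k/\gamma_3$ and $\sum_k\Delta q_k\le1/\eta_1$. Moreover,*

$$2\Delta q_k\ge\sigma_k\rho_k^3=\frac{\lambda_k^3\delta^3}{\sigma_k^2},\qquad 2\Delta q_k\ge t_k\|g_k\|^2, \tag{5}$$

*and the vector $v_k=-|H_k|d_k$, which has the same norm as $H_kd_k$, satisfies*

$$g_k=\lambda_kv_k-H_kd_k+\mathcal O(\rho_k^2),\qquad g_{k+1}=\lambda_kv_k+\mathcal O(\rho_k^2). \tag{6}$$

*Proof.* We have $\frac12\|g_k\|^2\le f(x_k)-\inf f\le1$, and each successful iteration lowers $f$ by at least $\eta_1\Delta q_k$. By (4), any trial step satisfies $2\Delta q=d^t(H+\lambda M)d+\lambda\delta\rho^2$. Since $0\preceq H+\lambda M\preceq(1+\lambda)I$, this gives (5).

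As $f(x+d)-q_x(d)\le\rho^3/6$, we get $r\ge1-1/(3\sigma)$. Hence $\sigma$, initially at most $1$, increases only while $\sigma<1/(3(1-\eta_1))$, and it stays bounded. Its other bounds follow from the update rule.

Finally, $\|\lambda(M-|H|)d\|\le\lambda\delta\rho=\sigma\rho^2$ and $\|g_{k+1}-g_k-H_kd_k\|\le\rho_k^2/2$. With (4), these give (6). ∎

Since $\sigma$ is bounded, the number of unsuccessful iterations is $\mathcal O(N+\log(1/\sigma_{\rm init}))$, where $\sigma_{\rm init}\le1$ is its initial value. We need not consider them further. The next lemma converts time into a number of iterations.

**Lemma 1.2** *Under the same assumptions, any finite set $J$ of indices smaller than $N$ satisfies*

$$T(J)\le C\epsilon^{-2},\qquad|J|\le C\left(T(J)+\left(T(J)/\delta\right)^{3/4}\right).$$

*In particular $N<\infty$.*

*Proof.* The first bound follows from (5). At most $2T(J)$ indices have $\lambda_k\le1$. The others satisfy $\sum1/\lambda_k\le2T(J)$ and, by (5), $\sum\lambda_k^3\le C\delta^{-3}$. By Hölder's inequality, their number is at most $(\sum1/\lambda_k)^{3/4}(\sum\lambda_k^3)^{1/4}$. ∎

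## 2. Global convergence

By Lemma 1.2, any positive floor ensures $\liminf\|g_k\|=0$ under (H). We now take $\delta=0$. If $H\succ0$, then $|H|=L|D|L^t=H$. By (4), the successive trial steps at $x$ are then $t_jp$, $j=0,1,\dots$, where

$$p=-H^{-1}g,\qquad\nu=\sqrt{-g^tp},\qquad t_j=\frac2{1+\sqrt{1+4\nu/(\gamma_1^j\alpha)}}. \tag{7}$$

The trust region method in the same norm, with $\alpha$ as its radius, has $t_j=\min\{1,\gamma_1^j\alpha/\nu\}$. Newton's method with Armijo backtracking has $t_j=\gamma_1^j$.

Line search Newton methods are known to fail when the Hessians degenerate [4, 13, 14]. As in [13, 14], our iterates oscillate while their progress in another direction is summable. Here a single polynomial defeats all three methods for all parameter values.

**Theorem 2.1** *Let*

$$f(u,z)=u+u^2a(z)+w^4,\qquad w=z^2-1,\qquad a(z)=1-\frac w8+\frac{3w^2}{64}.$$

*This polynomial is coercive. Fix any parameters of Algorithm 1 with $\delta=\epsilon=0$. For every small enough $u_0>0$ there is a $z_0$ such that, starting from $(u_0,z_0)$, all Hessians $H_k$ are positive definite and*

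$$x_{2k}\to(0,1),\qquad x_{2k+1}\to(0,-1),\qquad g_k\to(1,0).$$

*The same holds for the two other methods above.*

*Proof.* Coercivity follows from $a\ge11/12$. At $z=1$ we have $(a,a',a'',a''')=(1,-\frac14,\frac18,\frac98)$. At a point $(u,1)$ with $u>0$, therefore,

$$g=\begin{pmatrix}1+2u\\-u^2/4\end{pmatrix},\qquad H=\begin{pmatrix}2&-u/2\\-u/2&u^2/8\end{pmatrix}.$$

The kernel of $H$ is spanned by $d^*=(-u/2,-2)$, which leads to $(u/2,-1)$, and

$$f(u,1)-f(u/2,-1)=\frac u2+\frac{3u^2}4>\frac u2+\frac{u^2}2=-g^td^*>0. \tag{8}$$

In general $\det\nabla^2f=2u^2(aa''-2a'^2)+2a\,(w^4)''$. The factor $aa''-2a'^2$ vanishes at $z=1$ with derivative $39/32$, and $(w^4)''\ge0$ for $z\ge1$. Since $f$ is even in $z$, there is a $\zeta>0$ such that $\nabla^2f\succ0$ whenever $u>0$ and $1<|z|<1+\zeta$.

Put $\beta=\gamma_1^{-1/4}$ and fix $0<u_0\le\min\{1,(\beta-1)^4\}$. We construct nested nondegenerate compact intervals $I_k$ of values of $z_0$ with the following properties.

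- On $I_k$, the matrices $H_0,\dots,H_{k-1}$ are positive definite, the parameter $\alpha$ on arrival at $x_k$ is constant, and $x_k=(u_k,z_k)$ is continuous in $z_0$.
- $0<u_k\le(3/4)^ku_0$.
- $(-1)^kz_k$ equals $1$ at one endpoint of $I_k$ and lies in $(1,1+2^{-k}\zeta)$ elsewhere.

Any point of $\bigcap_kI_k$ then proves the theorem. Take $I_0=[1,1+\zeta/2]$.

Given $I_k$, assume by symmetry that $z_k\ge1$, and let $\xi$ be the endpoint where $z_k=1$. As $z_0\to\xi$, the matrix $H_k\succ0$ tends to a matrix with kernel $\mathbb Rd^*$, and $g^td^*<0$ in the limit. Hence $\|p\|\to\infty$, the direction of $p$ tends to that of $d^*$, and $\nu^2$ is of order $\|p\|$.

Let $\tilde d$ be the multiple of $p$ whose second coordinate is $-1-z_k$, so that $\tilde d\to d^*$. Write the trial steps as $t_jp=s_j\tilde d$. For each of the three methods, $s_j\to\infty$ as $z_0\to\xi$ with $j$ fixed, and $s_j\to0$ as $j\to\infty$ with $z_0$ fixed. There are a $\tau>0$ and a punctured one-sided neighborhood $U\subset I_k$ of $\xi$ on which the following hold.

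1. $s_j\ge\beta s_{j+1}$ for all $j$. Indeed, for (7) the ratio tends to $\gamma_1^{-1/2}$ uniformly in $j$, and for the other two methods it equals $1/\gamma_1$ near $\xi$.
2. Every step $s\tilde d$ with $s\ge\beta$ is rejected. At the trial point $u\ge-su_0$ and $w\ge4s(s-1)$, so $f\ge255u_0$ there, while $f(x_k)\le3u_0$.
3. Every step $d=s\tilde d$ with $1\le s\le1+\tau$ lowers $f$ by more than $-g_k^td\ge\Delta q$, by (8) and continuity. It leads to a point with $0<u\le\frac34u_k$ and $1\le-z<1+2^{-k-1}\zeta$, where $z=-1$ only for $s=1$.

Choose $j$ so large that $s_j<1$ somewhere in $U$. By the intermediate value theorem, $U$ contains a compact interval $I_{k+1}$ on which $s_j$ equals $1$ at one endpoint and lies in $(1,1+\tau]$ elsewhere. On this interval the trials before the $j$th are rejected and the $j$th is very successful. Thus $I_{k+1}$ has the required properties. ∎

## 3. Complexity bounds

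Throughout this section we assume (H), $0<\delta\le1$ and $0<\epsilon\le1/2$. By Lemma 1.2 it suffices to bound the time. The key estimate shows that a large gradient can persist only if long steps keep restoring it. Its constant does not depend on $\delta$.

**Lemma 3.1** *There is a constant $C_1$ such that, for $0\le i\le j<N$,*

$$\sum_{k=i}^{j-1}t_k\|g_k\|\le C_1\Big(\|g_i\|+\|g_j\|+\sum_{k=i}^{j-1}\rho_k^2\Big).$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\mu>0$ define

$$\psi(g,H,\mu)=\|\chi(H/\mu)g\|-\|\chi(-H/\mu)g\|,$$

so that $|\psi|\le\|g\|$. We need two continuity properties. The first is

$$|\psi(g,H,\mu)-\psi(g,H',\mu)|\le C\|g\|\,\|H-H'\|/\mu. \tag{9}$$

It follows from the classical bound $\|\chi(X)-\chi(Y)\|\le C\|X-Y\|$ for symmetric matrices of any order [1]. That bound is obtained by Fourier inversion of $\chi'$ and the inequality $\|e^{\mathrm i\omega X}-e^{\mathrm i\omega Y}\|\le|\omega|\,\|X-Y\|$.

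For the second, let $\Pi$ be the spectral projector of $H$ for $[-\mu,\mu]$, and let $0<\mu'\le\mu$. The function $|\chi(h/\mu)-\chi(h/\mu')|$ vanishes for $|h|\ge\mu$ and is at most $C(1-\mu'/\mu)$. Hence

$$|\psi(g,H,\mu)-\psi(g,H,\mu')|\le C(1-\mu'/\mu)\|\Pi g\|. \tag{10}$$

We adapt the scale $\mu$ to the gradient. For $G>0$ let

$$\ell(G)=\min\{G^{1/2},(\delta G)^{1/3}\},\qquad\mu(G)=G/\ell(G).$$

Both functions increase, and $\ell=\min\{\mu,\sqrt{\mu\delta}\}$. Put $\Psi_k=\psi(g_k,H_k,\mu(\|g_k\|))$. We claim that

$$\Psi_{k+1}-\Psi_k\le-\tfrac12\|v_k\|+C\rho_k^2. \tag{11}$$

Since (6) gives $t_k\|g_k\|\le\|v_k\|+C\rho_k^2$, summing (11) proves the lemma.

To prove (11), drop the index $k$ and write $g_+=g_{k+1}$. Let $G=\max\{\|g\|,\|g_+\|\}$, $\mu=\mu(G)$ and $\ell=\ell(G)$. By (6),

$$(1+\lambda)\|v\|\le3G+C\rho^2,\qquad G\le(1+\lambda)\|v\|+C\rho^2. \tag{12}$$

If $G\le\rho^2$, every term of (11) is $\mathcal O(\rho^2)$. So assume $G>\rho^2$, which gives $(1+\lambda)\|v\|\le CG$.

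*Change of gradient.* Let $X_\pm=\chi(\pm H/\mu)$. By (6),

$$X_\pm g=(\lambda\pm1)X_\pm v+\mathcal O(\rho^2),\qquad X_\pm g_+=\lambda X_\pm v+\mathcal O(\rho^2).$$

If $\lambda<1$, then $H+\lambda M\succeq0$ forces $H\succeq-\lambda\delta I$, so $\|X_-v\|\le\lambda\delta\rho=\mathcal O(\rho^2)$. For every $\lambda$ we thus obtain

$$\psi(g_+,H,\mu)-\psi(g,H,\mu)=-\|X_+v\|-\|X_-v\|+\mathcal O(\rho^2)\le-\|v\|+\|\Pi v\|+C\rho^2.$$

*Change of scale.* Let $g'$ be the shorter of $g$ and $g_+$, and $\mu'=\mu(\|g'\|)$. Since $\ell$ increases,

$$1-\mu'/\mu\le1-\|g'\|/G\le(\|v\|+\rho^2/2)/G.$$

Also $\|\Pi g'\|\le G$ and, by (6), $\|\Pi g'\|\le(1+\lambda)\|\Pi v\|+C\rho^2$. By (10), replacing $\mu$ by $\mu'$ in $\psi(g',H,\mu)$ changes it by at most $C(\|\Pi v\|+\rho^2)$.

*Change of Hessian.* By (9), replacing $H$ by $H_{k+1}$ in $\psi(g_+,H,\mu(\|g_+\|))$ changes it by at most $C\rho\,\ell(\|g_+\|)\le C\rho\ell$.

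Now $\|\Pi v\|\le\mu\rho$ and $\|\Pi v\|^2\le\mu\,d^t|H|d\le\mu\delta\rho^2$, so $\|\Pi v\|\le\ell\rho$. The three estimates add up to

$$\Psi_{k+1}-\Psi_k\le-\|v\|+C\rho\ell+C\rho^2.$$

It remains to check that $\ell^2\le C(\|v\|+\rho^2)$, since Young's inequality then gives (11). If $\lambda\le1$, use $\ell^2\le G$ and (12). If $\lambda>1$, then $\delta\le\lambda\delta\le C\rho$, and (12) gives

$$\ell^3\le\delta G\le C\rho(\|v\|+\rho^2)\le C(\|v\|+\rho^2)^{3/2}.\qquad∎$$

We next bound the time in terms of the decrease of the model. Let $\sigma_*=\delta/\sqrt\epsilon$. This is the value of $\sigma$ at which a step with $\rho=\sqrt\epsilon$ has $\lambda=1$.

**Lemma 3.2** *Let $B>0$, and let $I\subset[0,N)$ be an interval of indices on which $\sigma_k\ge\sigma_*/B$. Then*

$$T(I)\le C\Big(\log\frac1\epsilon+\frac{B+B^{2/3}}{\epsilon\delta}\sum_{k\in I}\Delta q_k\Big).$$

*Proof.* Consider an index of $I$ with $C_1\rho^2>\epsilon t/2$. If $\lambda\le1$, then $\rho\ge c\sqrt\epsilon$, so $\sigma\rho\ge c\delta/B$. If $\lambda>1$, then $t\ge\delta/(2\sigma\rho)$, so $\sigma\rho^3\ge c\epsilon\delta$ and $\sigma\rho\ge c\delta/B^{2/3}$. In both cases (5) gives

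$$\rho^2\le\frac{2\Delta q}{\sigma\rho}\le C(B+B^{2/3})\frac{\Delta q}\delta.$$

The other terms $C_1\rho_k^2$ in Lemma 3.1 can be absorbed in its left hand side, because $\|g_k\|>\epsilon$. Writing $W(J)=\sum_{k\in J}t_k\|g_k\|$, we get for $i\le j$ in $I$

$$W([i,j))\le2C_1(\|g_i\|+\|g_j\|)+V,\qquad V=C\,\frac{B+B^{2/3}}\delta\sum_{k\in I}\Delta q_k.$$

Let $K=8C_1$, and let $J\subset I$ be an interval with $T(J)\ge2K+2$. Its shortest initial and final segments of time at least $K$ are disjoint. They contain indices $i$ and $j$, respectively, where the gradient norm is at most $W(J)/K$. The interval $J'=[i,j)$ then satisfies

$$T(J')\ge T(J)-2K-2,\qquad W(J')\le\tfrac12W(J)+V.$$

Let $m=\lceil\log_2(4/\epsilon)\rceil$. If $T(I)<m(2K+2)$ we are done. Otherwise we apply this reduction $m$ times, starting from $W(I)\le2T(I)$. Since $W\ge\epsilon T$ on every interval,

$$\epsilon\big(T(I)-m(2K+2)\big)\le2^{1-m}T(I)+2V\le\tfrac\epsilon2T(I)+2V.\qquad∎$$

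It is convenient to write

$$\mathcal N_2=(E_0\delta)^{-3/4},\qquad E_0=\max\{\epsilon^2,\ \epsilon\delta,\ A^{-2/3}\epsilon^{4/3}\delta^{1/3}\}. \tag{13}$$

**Theorem 3.3 (Upper bound)** *Assume (H), $0<\epsilon\le1/2$, $0<\delta\le1$ and $1\le A\le\infty$. Outside the range (3), $N\le C(\mathcal N_1+\mathcal N_2)$. Inside it, $N\le e^{C\sqrt{\log(1/\epsilon)}}(\mathcal N_1+\mathcal N_2)$.*

*Proof.* Let $T$ be the time of the whole run and $B=A\sigma_*$. Note that $B/(\epsilon\delta)=A\epsilon^{-3/2}$, and that $\epsilon\delta B^{-2/3}$ is the third term of $E_0$. Lemmas 1.2 and 3.2 give

$$T\le C\min\Big\{\epsilon^{-2},\frac{B+B^{2/3}}{\epsilon\delta}\Big\},\qquad N\le C\big(T+(T/\delta)^{3/4}\big). \tag{14}$$

If $\delta\ge\sqrt\epsilon$, then $B\ge1$ and $T\le C\mathcal N_1$. Since $\mathcal N_1\ge\delta^{-3}$, we get $N\le C\mathcal N_1$.

If $\delta\le\max\{\epsilon,\sqrt\epsilon/A\}$, then either $B\le1$, or $B>1$ and $E_0=\epsilon^2$. In both cases $T\le C/E_0$. Since $E_0\ge\epsilon\delta\ge\delta^3$, we get $N\le C\mathcal N_2$.

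Now assume (3). Then $T\le C\mathcal N_1$, $1/(\epsilon\delta)\le\mathcal N_1$ and $E_0=\epsilon\delta$. An iteration with $\sigma_k\le\sigma_*$ has either $t_k\ge1/2$ or, by (5), $\Delta q_k\ge\epsilon\delta/2$. There are therefore at most $C\mathcal N_1$ such iterations.

To count the others, we use the fact that $\sigma$ can only decrease gradually. Let $m=\lceil C_2\sqrt{\log(1/\epsilon)}\rceil$ with $C_2$ large, and $R=\gamma_3^m$. Call *excursion* a maximal interval of $[0,N)$ on which $\sigma_k>\sigma_*/R$, provided it contains an index with $\sigma_k>\sigma_*$.

Suppose an excursion ends at $j-1$, with $j<N$. Then $\sigma_j\le\sigma_*/R$. As $\sigma_k\le\gamma_3\sigma_{k+1}$, the indices $j-m,\dots,j-1$ belong to the excursion and have $\sigma_k\le\sigma_*$. We claim that one of them has $2\Delta q_k>\epsilon\delta/R^3$.

Otherwise, (5) gives $\lambda_k\le1/R$ and $\rho_k^2\le\epsilon R^{-4/3}$ for all of them. By (6),

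$$\|g_{k+1}\|\le\frac{\|g_k\|+\|g_{k+1}\|}R+C\epsilon R^{-4/3}.$$

Since $\|g_{k+1}\|>\epsilon$ and $R$ is large, $\|g_{k+1}\|\le2\|g_k\|/R$. Thus $\epsilon<\|g_j\|\le2^{m+1}\gamma_3^{-m^2}$, which is false for $C_2$ large. This proves the claim.

There are consequently at most $CR^3/(\epsilon\delta)$ excursions. By Lemma 3.2, with $R$ in place of $B$, their total time is at most $CR^3\log(1/\epsilon)/(\epsilon\delta)$. By Lemma 1.2, they contain at most $CR^3\log(1/\epsilon)(\mathcal N_1+\mathcal N_2)$ iterations. ∎

## 4. Slow examples

**Theorem 4.1 (Lower bound)** *There are constants $c,\epsilon_0>0$ such that, for $0<\epsilon,\delta\le\epsilon_0$ and $1\le A\le\infty$, some function on $\mathbb R^3$, starting point and initial $\alpha$ satisfy (H) and give $N\ge c(\mathcal N_1+\mathcal N_2)$.*

As in [5], we prescribe the iterates and then interpolate, using directions of small curvature to keep the iterates apart. As in [15], the interpolation relies on Whitney's theorem.

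**Lemma 4.2** *For every $\kappa\ge1$ there is a $\theta\in(0,1)$ with the following property. Let $X\subset\mathbb R^3$ be the vertex set of a finite tree in which the path joining any $a,b\in X$ has length at most $\kappa\|a-b\|$. Let $P_a$, $a\in X$, be quadratics with a common Hessian. Suppose that $|P_a(a)|$, $\|\nabla P_a(a)\|$ and $\|\nabla^2P_a\|$ are at most $\theta$, and that each edge $(a,b)$, in one of its orientations, satisfies*

$$|(P_b-P_a)(b)|\le\theta\|b-a\|^3,\qquad\|\nabla(P_b-P_a)\|\le\theta\|b-a\|^2. \tag{15}$$

*Then some $f$ with $|f|\le1/2$, $\|\nabla^2f\|\le1$ and a $1$-Lipschitz Hessian has Taylor polynomial $P_a$ at every $a\in X$.*

*Proof.* Summing along the path from $a$ to $b$ gives $\|\nabla^j(P_a-P_b)(a)\|\le2\kappa^3\theta\|a-b\|^{3-j}$ for $j=0,1,2$. Under these conditions and the bounds on the $P_a$, Whitney's theorem [18, Chapter VI, Theorem 4] provides an interpolant. Its derivatives of order $0,1,2$ and the Lipschitz constant of its Hessian are at most an absolute constant times $\kappa^3\theta$. ∎

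Below, $\kappa$ depends only on $\gamma_1$ and $\gamma_3$, which fixes $\theta$.

Both examples have $H_k=H=\operatorname{diag}(h,0,0)$ with $\delta\le h\le\theta$, so $M=\operatorname{diag}(h,\delta,\delta)$. Given $\sigma_k$, $s_k>0$, $G_k>\epsilon$ and $e_k\in\{(1,0),(0,1)\}$, we set

$$g_k=-(G_k,\ \lambda_k\delta s_ke_k),\qquad d_k=(t_kG_k/h,\ s_ke_k),$$

where $t_k=1/(1+\lambda_k)$ and $\lambda_k$ is the unique positive solution of

$$\lambda_k\delta=\sigma_k\rho_k,\qquad\rho_k^2=s_k^2+\frac{t_k^2G_k^2}{h\delta}. \tag{16}$$

By (4), $d_k$ is the minimizer of the strictly convex model. We take $x_0=0$, $x_{k+1}=x_k+d_k$, $f_0=0$ and $f_{k+1}=f_k-r_k\Delta q_k$. The ratio $r_k$ is either $1$ or $\eta=(\eta_1+\eta_2)/2$; the latter leaves $\sigma$ unchanged. We continue as long as $f_k\ge-\theta$.

Let $P_k$ be the quadratic with data $f_k,g_k,H$ at $x_k$. The iterates are monotone in each coordinate, so the path through them satisfies the length condition with $\kappa=\sqrt3$. Condition (15) holds on its edges if

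$$(1-r_k)\Delta q_k\le\theta s_k^3,\qquad\|g_{k+1}-g_k-Hd_k\|\le\theta s_k^2. \tag{17}$$

### 4.1 *The effect of the cap*

Take constant data: $h=\theta$, $G=2\epsilon$, $s=\sqrt{2\epsilon/\theta}$, $e=(1,0)$ and $\sigma=\max\{1/A,\sqrt\epsilon\}$. Then $\|Hd\|\le G=\theta s^2$, which is the second condition in (17).

If $\rho\le2s$, then $\lambda\delta s^2\le2\sigma s^3$. Otherwise (16) gives $\lambda\delta s^2\le G^2/h$. Hence

$$\Delta q\le-g^td=tG^2/h+\lambda\delta s^2\le C\sigma\epsilon^{3/2}=C/\mathcal N_1,$$

and also $\|g\|\le C\epsilon$.

If $\sigma=1/A$, take $r_k=1$; the cap keeps $\sigma$ constant. Otherwise take $r_k=\eta$, which is allowed because then $\Delta q\le C\epsilon^2\le\theta s^3$ for small $\epsilon$. Lemma 4.2 yields a function with $N\ge c\mathcal N_1$.

### 4.2 *The effect of the floor*

This example alternates between long steps, which restore the gradient at a low cost in $f$, and many heavily damped steps. Put

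$$T_0=2+\frac1{1-\gamma_1^{1/2}}+\frac1{1-\gamma_3^{-1/2}},\qquad\Gamma=2e^{2T_0}.$$

We choose, in this order, a small $c_1\in(0,1)$, a large $K$, a small $c_2\le c_1$, and $\epsilon_0$. If $\delta>c_2\sqrt\epsilon$, then $\mathcal N_2\le C\mathcal N_1$ and the first example suffices. So assume $\delta\le c_2\sqrt\epsilon$, and set

$$E=KE_0,\qquad h=\frac{2\Gamma^2\epsilon^2}E,\qquad Q=\sqrt{E/\delta^3},\qquad\sigma_-=\max\{1/A,1/Q\}.$$

From (13), $\epsilon^2\le E_0\le\epsilon^{3/2}$ and $\delta E_0\le c_2\epsilon^2$. Hence $\delta\le h\le\theta$. Also $Q\ge\sqrt\epsilon/\delta\ge1/c_1$.

*The steps.* For $\sigma\ge\sigma_-$ and $G\le\Gamma\epsilon$, define $\lambda$ and $\rho$ by

$$\lambda(1+\lambda)=\sigma Q,\qquad\rho=t\sqrt{E/\delta}.$$

Then $\lambda\delta=\sigma\rho$, and the second equation in (16) defines $s\in[\rho/\sqrt2,\rho]$. Since $\sigma Q\ge1$, we have $\lambda\ge1/2$ and

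$$\tfrac12(\sigma Q)^{-1/2}\le t\le(\sigma Q)^{-1/2},\qquad\Delta q\le(1+\lambda)\delta\rho^2=tE\le3\sigma\rho^3. \tag{18}$$

Moreover $\|g\|\le\Gamma\epsilon+\sqrt{E\delta}\le\theta$. We start from $\sigma_0=\sigma_-$ and $G_0=\Gamma\epsilon$, and put

$$G_{k+1}=\min\{\Gamma\epsilon,\ (1-t_k)G_k+\theta\rho_k^2/4\}.$$

The first coordinate of $g_{k+1}-g_k-Hd_k$ is then at most $\theta s_k^2/2$ in absolute value.

For $\sigma_k\le\gamma_3\sigma_-$, (13) and (18) give

$$t_kE\ge c\min\{E,\ A^{1/2}(E\delta)^{3/4}\}\ge cK^{3/4}\epsilon\delta,$$

with $c$ independent of $K$. For $K$ large this implies $\theta\rho_k^2/4\ge2t_k\Gamma\epsilon$. Therefore

$$G_{k+1}\ge\min\{\Gamma\epsilon,\ G_k+t_k\Gamma\epsilon\}\qquad\text{whenever }\sigma_k\le\gamma_3\sigma_-. \tag{19}$$

If $\sigma_->c_1$, then $\sigma_-=1/A$. Take $r_k=1$ and $e_k$ constant. By the cap and (19) all data are constant, and (17) holds. Each step lowers $f$ by at most $(c_1Q)^{-1/2}E$, so $N\ge cQ^{1/2}/E\ge c\mathcal N_2$.

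*The cycles.* If $\sigma_-\le c_1$, let $e_k$ alternate between its two values, and repeat the following four phases.

1. While $\sigma_k\le\gamma_1c_1$, take $\sigma_{k+1}=\sigma_k/\gamma_1$.
2. Keep $\sigma$ constant until the time of this phase reaches $1$.
3. While $\sigma_k\ge\gamma_3\sigma_-$, take $\sigma_{k+1}=\sigma_k/\gamma_3$.
4. Keep $\sigma$ constant until $G_k=\Gamma\epsilon$.

We take $r_k=1$ in phase 3 and $r_k=\eta$ elsewhere. Each increase of $\sigma$ is produced by one rejected trial, arranged below. All $\sigma_k$ lie in $[\sigma_-,c_1]$, so the cap does not interfere.

By (18), the first three phases take time at most $T_0$. Since $t_k\le2/3$, we have $1-t_k\ge e^{-2t_k}$, and so $G_k\ge2\epsilon$ throughout. By (19), phase 4 takes time at most $2$.

By (18), the ratios $s_{k+1}/s_k$ are bounded above and below in terms of $\gamma_1$ and $\gamma_3$. The last two coordinates of $g_{k+1}-g_k-Hd_k$ therefore have norm at most $\sigma_k\rho_k^2+\sigma_{k+1}\rho_{k+1}^2\le Cc_1s_k^2$. Also $\Delta q_k\le Cc_1s_k^3$. These two constants $C$ depend only on $\gamma_1$ and $\gamma_3$, so (17) holds for $c_1$ small.

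*The rejected trials.* Suppose $\sigma_k=\sigma_{k-1}/\gamma_1$. The first trial at $x_k$ uses $\gamma_1\sigma_k$; denote its quantities with hats. For fixed $g_k$ and $H$, the norm $\rho$ of the solution of $(H+\lambda M)d=-g_k$ decreases with $\lambda$, while $\lambda\rho$ increases. Since $\lambda/\rho=\sigma/\delta$, we get

$$1\le\hat\rho/\rho_k\le\lambda_k/\hat\lambda,\qquad(\lambda_k/\hat\lambda)(\hat\rho/\rho_k)=1/\gamma_1.$$

So the last two coordinates of $\hat d$ are $\hat se_k$ with $\hat s=s_k\lambda_k/\hat\lambda\ge\gamma_1^{-1/2}s_k$, and $\|\hat d\|\le\hat\rho\le\rho_k/\gamma_1$.

Attach $\hat x_k=x_k+\hat d$ to $x_k$ as a leaf, with the quadratic $P_k+\Delta\hat q$. Its value at $\hat x_k$ is $f_k$, so the trial is rejected. Its gradient there has norm at most $\|g_k\|$. Condition (15) holds for $c_1$ small, because $\Delta\hat q\le(1+\hat\lambda)\delta\hat\rho^2\le3\gamma_1^{-2}c_1\rho_k^3$.

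For the length condition, we compare $\hat x_k$ with every other vertex.

- From $x_j$ with $j\le k+1$, and from $\hat x_j$ with $k-j$ positive and odd, it differs by at least $\hat s-s_k$ along $e_k$.
- From $x_j$ with $j\ge k+2$, and from $\hat x_j$ with $j>k$, it differs by at least $s_{k+1}$ along $e_{k+1}$.
- From $\hat x_j$ with $k-j$ positive and even, it differs by at least $s_{k-1}$ along $e_{k+1}$.

Thus the distance from $\hat x_k$ to any other vertex is at least a fixed fraction of the length of its own edge. Attaching these leaves multiplies $\kappa$ by a factor depending only on $\gamma_1$ and $\gamma_3$, and Lemma 4.2 applies.

*The count.* By (18), a cycle lowers $f$ by at most $(T_0+2)E$, and its second phase contains at least $(\gamma_1c_1Q)^{1/2}$ iterations. At least $c/E$ cycles are completed before $f_k$ reaches $-\theta$. Hence $N\ge cQ^{1/2}/E\ge c\mathcal N_2$. The slower of the two examples proves Theorem 4.1. ∎

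**Corollary 4.3** *Let $\delta\in(0,\epsilon_0]$ and $A\in[1,\infty]$ depend on $\epsilon$. As $\epsilon\to0$, the worst case of $N$ under (H) is $\mathcal O(\epsilon^{-3/2})$ if and only if $A$ and $\sqrt\epsilon/\delta$ remain bounded. The constant may depend on these two bounds.*

*Proof.* If both are bounded, (14) bounds $T$, and then $N$, by a multiple of $\epsilon^{-3/2}$. Conversely, by Theorem 4.1, both $\epsilon^{3/2}\mathcal N_1=\min\{\epsilon^{-1/2},A\}$ and $\epsilon^{3/2}\mathcal N_2=\min\{\delta^{-3/4},\sigma_*^{-3/2},A^{1/2}\sigma_*^{-1}\}$ must be bounded. The first forces $A$ to be bounded, and the second keeps $\sigma_*=\delta/\sqrt\epsilon$ away from zero. ∎

## Conclusion

Without a floor, ARC$_q$ in the absolute value norm is not globally convergent, even for polynomials. Under (H), a floor of order $\sqrt\epsilon$ and a cap of order $\delta^{3/2}$ give it the optimal complexity, although the condition number of $M$ may then be of order $\epsilon^{-1/2}$. Formula (2) gives the cost of a lower floor or a higher cap.

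Theorems 2.1 and 4.1 apply equally to the norm $L|D|L^t$, with the floor applied to $D$, because the Hessians at the iterates are positive definite in the first and diagonal in the second. Theorem 3.3 uses the fact that $M$ commutes with $H$, and we have proved it only for the spectral version. We have not determined whether its extra factor in the range (3) is necessary.

## References

[1] A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Mathematical Surveys*, 71(4):605–702, 2016.

[2] E. Bergou, Y. Diouane, and S. Gratton. On the use of the energy norm in trust-region and adaptive cubic regularization subproblems. *Computational Optimization and Applications*, 68:533–554, 2017.

[3] E. G. Birgin and J. M. Martínez. A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization. *Computational Optimization and Applications*, 73:707–753, 2019.

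[4] R. H. Byrd, M. Marazzi, and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99:127–148, 2004.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming*, 127(2):245–295, 2011.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Mathematical Programming*, 130(2):295–319, 2011.

[8] J.-P. Dussault. ARC$_q$: a new adaptive regularization by cubics. *Optimization Methods & Software*, 33(2):322–335, 2018.

[9] J.-P. Dussault and D. Orban. Scalable adaptive cubic regularization methods. arXiv:2103.16659, 2021.

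[10] N. I. M. Gould and J. Nocedal. The modified absolute-value factorization norm for trust-region minimization. In *High Performance Algorithms and Software in Nonlinear Optimization*, pages 225–241. Springer, 1998.

[11] S. Gratton and Ph. L. Toint. Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.

[12] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, and M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. In *Advances in Neural Information Processing Systems 35*, 2022.

[13] F. Jarre and Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, 158:23–34, 2016.

[14] W. F. Mascarenhas. Newton's iterates can converge to non-stationary points. *Mathematical Programming*, 112:327–334, 2008.

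[15] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, 147:253–276, 2014.

[16] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

[17] S. Paternain, A. Mokhtari, and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM Journal on Optimization*, 29(1):343–368, 2019.

[18] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
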